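\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sign}{\operatorname{sign}}

\title{\Large\bfseries Injected Noise Changes the Rate: Sparse Regression on
Bounded-Treewidth Designs via Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the Gaussian noise in stochastic gradient Langevin dynamics (SGLD)
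can change the convergence rate of an estimator computed in polynomial time.
We study least squares with $n$ observations, $p$ covariates, a known noise
level, and a steep SCAD or MCP penalty with slight weight decay. On sparse
vectors, the Gram matrix is assumed to be equivalent to a matrix whose inverse
has a graph of treewidth $t$. The data and the condition number are bounded by
powers of a known $\Lambda\ge\max(n,p)$. Restricted eigenvalues may thus be
polynomially small. After $\Lambda^{O(t+1)}$ small steps from the origin, the
last SGLD iterate satisfies an oracle inequality with remainder
$(s+t+1)\log\Lambda/n$ against $s$-sparse vectors. No assumption is made on the
optimization error. For Gaussian graphical designs with bounded treewidth,
polynomial condition number and bounded signal-to-noise ratio, this gives the
fast sparse rate in polynomial time without knowledge of the graph.
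Conversely, on a design with $t=1$, noise-free gradient flow from the origin is
inconsistent for every concave separable penalty, every weight decay and every
stopping time, while SGLD has error $O(\log n/n)$. For our tuning of SGLD, the
exponent of the running time must grow linearly in $t$.
\end{abstract}

\section{Introduction}

Noise is added to gradient methods in the hope that it carries them past poor
local minima. SGLD \citep{welling2011} is the standard example. To a
statistician, the hope has a precise form: can the noisy algorithm, stopped after
polynomially many steps, converge at a faster rate than its noise-free
counterpart does under any tuning?

The usual analyses do not decide this. Global convergence bounds for non-convex
Langevin dynamics can be exponential in the dimension and in the inverse
temperature \citep{raginsky2017}. Hitting-time bounds \citep{zhang2017hitting}
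require an isoperimetric estimate for the problem at hand. PAC--Bayesian bounds
\citep{mou2018} control the generalization gap but not the training error.
\citet{ge2026} obtain a fast-rate bound for deep regression in which the noise
level appears explicitly, under the assumption that the optimization error is
negligible. Their first experiment, however, points to a setting where the
question can be settled. It is a sparse linear model with autoregressive
covariates and pairs of coefficients of opposite sign. Moderate noise improves
the SCAD estimator there, and it does not improve the Lasso. Our work started
from this observation. A different benefit of Langevin noise, obtained by
averaging iterates in single-index and tensor models, is shown by \citet{wei2026}.

Correlated designs are a known obstacle in sparse regression. Best subset
selection has prediction error of order $s\log p/n$ for every design. The usual
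guarantees at this rate for the Lasso and for stationary points of SCAD require
restricted eigenvalue conditions \citep{bickel2009,loh2015}.
\citet{zhang2017separable} showed that this is no artifact of the analysis:
separable penalties have poor local minima on some designs, and local descent
finds them. \citet{kelner2021} overcame ill-conditioning for Gaussian graphical
models of low treewidth by preconditioning the Lasso, using the covariance matrix
or a tree decomposition of its graph. On the Bayesian side,
\citet{dalalyan2012} proved sparsity oracle inequalities for an exact posterior
mean and proposed to compute it by Langevin dynamics, without a polynomial time
bound. The polynomial-time samplers of \citet{yang2016} and \citet{kumar2025}
are specialized algorithms for designs with good restricted eigenvalues.

We prove that plain SGLD with a separable penalty gets past this obstacle. The
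results concern squared loss, a known noise level and problems of polynomial
scale.
\begin{itemize}
\item First, we prove an oracle inequality for the last SGLD iterate with no
optimization error term (Theorem~\ref{thm:main}). It covers designs that are
equivalent, on sparse vectors, to a Markov design of treewidth $t$, and it needs
$\Lambda^{O(t+1)}$ steps. The treewidth adds to the sparsity in the bound and
does not multiply it.
\item Second, we deduce the rate $s\log\Lambda/n$ for Gaussian graphical designs
with fixed treewidth and bounded signal-to-noise ratio
(Corollary~\ref{cor:gauss}). The algorithm uses neither the graph nor $s$. We
know of no earlier polynomial-time method with this guarantee. We also obtain
adaptive rates for the output layer of a univariate ReLU network
(Corollary~\ref{cor:relu}).
\item Third, we show that the noise is responsible. On one design, gradient flow
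from the origin is inconsistent for all concave separable penalties, even with
oracle tuning and stopping, while SGLD has error $O(\log n/n)$
(Theorem~\ref{thm:flow}).
\item Last, we show that for our tuning the running time
$\Lambda^{\Theta(t)}$ is of the right form (Theorem~\ref{thm:time}).
\end{itemize}

The proof does not require the dynamics to mix. It shows that the last iterate
cannot be much improved by changing $O(t+1)$ coordinates, and that under the
Markov structure every such point is statistically accurate.

Section~\ref{sec:method} describes the model and the algorithm.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:con} discusses
their limits. All proofs are in the Appendix.

\section{Sparse Regression with SGLD}\label{sec:method}

\subsection{The Regression Problem}

We observe $y=f^*+\varepsilon\in\bR^n$ and a fixed matrix
$X\in\bR^{n\times p}$ with rows $x_i$. The errors are independent and satisfy
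$\bE e^{\lambda\varepsilon_i}\le e^{\lambda^2/2}$ for all $\lambda$. Any known
noise level is reduced to this case by rescaling. The mean $f^*$ need not lie in
the column space of $X$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_0$
for the number of nonzero entries, $\|f\|_n^2=|f|^2/n$ and
$\|u\|_\Sigma^2=u^\top\Sigma u$. The empirical and mini-batch risks are
\[
R_n(w)=\tfrac12\|y-Xw\|_n^2,\qquad
R_{\mB}(w)=\frac1{2|\mB|}\sum_{i\in\mB}(y_i-x_i^\top w)^2 .
\]

\begin{definition}[Markov matrix]
A tree decomposition of a graph on $\{1,\dots,p\}$ is a tree whose nodes carry
sets of vertices, called bags. Each edge must lie in some bag, and the nodes
whose bags contain a given vertex must form a nonempty subtree. The graph has
treewidth at most $t$ if it has such a decomposition with bags of size at most
$t+1$. A positive definite matrix $\Sigma$ is \emph{$t$-Markov} if the graph with
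edges $\{i\ne j:(\Sigma^{-1})_{ij}\ne0\}$ has treewidth at most $t$.
\end{definition}

Diagonal matrices are $0$-Markov. Covariances of Gaussian trees are $1$-Markov,
and those of autoregressions of order $t$ are $t$-Markov, however strong the
correlation.

\subsection{The Penalized Langevin Update}

Fix a concave function $\rho:[0,\infty)\to[0,1]$ with Lipschitz derivative,
$\rho(0)=0$ and $\rho=1$ on $[1,\infty)$. After rescaling, both SCAD
\citep{fan2001} and MCP \citep{zhang2010} have this form. For MCP,
$\rho(x)=1-(1-x)_+^2$. Given a scale parameter $\Lambda\ge\max(n,p,3)$ and a
constant $a$, put
\begin{equation}\label{eq:pen}
\begin{gathered}
L=\log\Lambda,\qquad H=aL,\qquad r=\Lambda^{-8},\qquad \omega=\Lambda^{-5},\\
V(x)=H\rho(|x|/r)+\omega x^2/2,\qquad P=V/n .
\end{gathered}
\end{equation}
The penalty $P$ has the usual height, of order $L/n$, but it rises much more
steeply than under the usual tuning. We set $P'(0)=0$ and apply $P'$
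coordinatewise. SGLD starts at $w_0=0$ and iterates
\begin{equation}\label{eq:sgld}
w_{k+1}=w_k-\eta_k\{\nabla R_{\mB_k}(w_k)+P'(w_k)\}
+\sqrt{2\eta_k/\gamma}\;\xi_{k+1},\qquad \gamma=n .
\end{equation}
The vectors $\xi_k$ are independent standard Gaussians. The batches $\mB_k$ are
independent uniform subsets of any fixed size between $1$ and $n$. The estimator
is the last iterate $w_K$. The step sizes are deterministic, and
$T_K=\sum_{k<K}\eta_k$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Excess Risk Bound}

We use two conditions on the design.

\begin{assumption}[Markov design]\label{ass:design}
There are a $t$-Markov matrix $\Sigma$, a constant $\kappa\ge1$ and
$m_0\in\{1,2,\dots,\infty\}$ such that
\[
\|u\|_\Sigma^2\le\|Xu\|_n^2\le\kappa\|u\|_\Sigma^2
\qquad\text{whenever }|u|_0\le m_0 .
\]
\end{assumption}

\begin{assumption}[Polynomial scale]\label{ass:scale}
All $|X_{ij}|$ and $|f_i^*|$ are at most $\Lambda$, and
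$\Sigma\succeq\Lambda^{-1}I$.
\end{assumption}

When $\Sigma$ is a multiple of the identity, Assumption~\ref{ass:design} is the
classical sparse eigenvalue condition. In general it allows restricted
eigenvalues as small as $1/\Lambda$. The algorithm is not given $\Sigma$.

The first ingredient is a statement about Langevin dynamics for a general
potential. Let $U:\bR^p\to\bR$ be locally Lipschitz, with a gradient of at most
linear growth and $\int e^{-U}<\infty$. Let $\pi\propto e^{-U}$ be the Gibbs
law, and consider
\begin{equation}\label{eq:sde}
dW_\tau=-\nabla U(W_\tau)\,d\tau+\sqrt2\,d\mathsf B_\tau ,
\end{equation}
where $\mathsf B$ is a standard Brownian motion. Say that a vector $v$
\emph{$(G,B)$-improves} the point $w$ if
\[
U(w+v)\le U(w)-G
\qquad\text{and}\qquad
\max_{0\le\theta\le1}U(w+\theta v)\le U(w)+B .
\]

\begin{lemma}[Local optimality at the terminal time]\label{lem:moves}
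Suppose the law $\nu_0$ of $W_0$ has a bounded density with respect to $\pi$,
and $\KL(\nu_0\|\pi)\le\mathcal K$ with $\mathcal K\ge1$. Let $\mathcal V$ be a
set of at most $N$ vectors of norm at most $\Delta$, and let $0<\delta\le1/2$.
If $T\ge N\Delta^2e^B\mathcal K^2/\delta^3$, then
\[
\bP\{\text{some }v\in\mathcal V\ (G,B)\text{-improves }W_T\}
\le2Ne^{-G}+2\delta .
\]
\end{lemma}

No spectral gap appears, and the dimension enters only through $N$, $\Delta$ and
$\mathcal K$. The idea of drawing conclusions from small entropy dissipation
before mixing comes from \citet{bala2022}, \citet{cheng2023} and
\citet{liu2024}. Lemma~\ref{lem:moves} adapts it to jumps over barriers and to
the terminal time.

The second ingredient cuts a sparse vector into short orthogonal pieces.

\begin{lemma}[Splitting]\label{lem:split}
Let $\Sigma$ be $t$-Markov, let $g\ge1$ be an integer, and let $u$ be supported
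in a set $S$ of size $m$. There are $J\le1+m/\{g(t+1)\}$, a partition
$S_1,\dots,S_J$ of $S$ into possibly empty parts, sets
$\partial_1,\dots,\partial_J$ and vectors $v_1,\dots,v_J$ such that:
\begin{enumerate}
\item[(i)] $u=\sum_jv_j$, and $v_i^\top\Sigma v_j=0$ for $i\ne j$;
\item[(ii)] $v_j$ is supported in $S_j\cup\partial_j$ and equals $u$ on
$S_j\setminus\partial_j$;
\item[(iii)] $|S_j|+|\partial_j|\le(2g+3)(t+1)$ for every $j$, and
$\sum_j|\partial_j|\le2m/g$.
\end{enumerate}
\end{lemma}

Separators are also the basis of the preconditioner of \citet{kelner2021}. Here
they depend on the current iterate and are used only in the proof. Each piece of
the estimation error is a move that SGLD could have made. A fraction of a piece
lowers the loss, and a whole piece removes false coordinates. Comparing these
two effects, in the spirit of forward--backward selection
\citep{zhang2011foba}, gives the main result.

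\begin{theorem}[Oracle inequality for the last iterate]\label{thm:main}
There are constants $a_0,C_1$ depending only on $(\kappa,\rho)$, and an absolute
integer $A_0$, with the following property. For each $a\ge a_0$ there are $A,C$
depending only on $(\kappa,\rho,a)$ such that, if
Assumptions~\ref{ass:design} and~\ref{ass:scale} hold and
\begin{equation}\label{eq:steps}
T_K\ge\Lambda^{A(t+1)},\qquad \max_k\eta_k\le T_K^{-A_0},
\end{equation}
then the following holds with probability at least $1-C/\Lambda$. For every
$w^\circ\in\bR^p$ whose sparsity $s=|w^\circ|_0$ satisfies
\begin{equation}\label{eq:range}
s+C_1\Big\{t+1+\frac{n(1+\|f^*\|_n^2)}{aL}\Big\}\le m_0,
\end{equation}
we have
\begin{equation}\label{eq:oracle}
\|Xw_K-f^*\|_n^2+\|w_K-w^\circ\|_\Sigma^2+\frac{\hat sL}{n}
\le C\Big\{\|Xw^\circ-f^*\|_n^2+\frac{(s+t+1)L}{n}\Big\},
\end{equation}
where $\hat s$ is the number of coordinates of $w_K$ that exceed $r$ in absolute
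value.
\end{theorem}

The bound consists of an approximation error and a stochastic error. Condition
\eqref{eq:range} is void when $m_0=\infty$.

\begin{remark}[Running time]
Let $T=\lceil\Lambda^{A(t+1)}\rceil$. The constant step $T^{-A_0}$ satisfies
\eqref{eq:steps} with $K=T^{A_0+1}$. So does a schedule
$\eta_k\propto(k+1)^{-\nu}$ with fixed $\nu\in(0,1)$, normalized to have
$T_K=T$, once $K\ge T^{(A_0+1)/(1-\nu)}$. In both cases
$K=\Lambda^{O(t+1)}$ steps suffice. The penalty and the temperature do not depend
on $s$ or $t$.
\end{remark}

\begin{corollary}[Gaussian graphical designs]\label{cor:gauss}
Let the rows $x_i$ be independent $\mathcal N(0,\Sigma_0)$ vectors, independent
of $\varepsilon$, and let $f^*=Xw^*$ with $|w^*|_0\le s$ and
$\|w^*\|_{\Sigma_0}^2\le Q$. Suppose that $\Sigma_0\preceq\Lambda I$ and that
\[
2\Lambda^{-1}I\preceq\Sigma_1\preceq\Sigma_0\preceq\kappa_0\Sigma_1
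\]
for some $t$-Markov matrix $\Sigma_1$. There are $a,A,C$ depending only on
$(\kappa_0,Q,\rho)$ such that, if $n\ge C(s+t+1)L$ and \eqref{eq:steps} holds,
then with probability at least $1-C/\Lambda$,
\[
\|w_K-w^*\|_{\Sigma_0}^2\le C\,(s+t+1)\log\Lambda/n .
\]
\end{corollary}

The minimax rate is of order $s\log(p/s)/n$ already for $\Sigma_0=I$
\citep{raskutti2011}. The corollary matches it up to a constant when
$t=O(s)$ and $\log\Lambda=O\{\log(p/s)\}$. For the first-order autoregressive
design with correlation $\varrho$, which is the design in the experiment of
\citet{ge2026}, one may take $t=1$ and $\Lambda=\max\{n,p,4/(1-|\varrho|)\}$.

\begin{remark}[Comparison with preconditioning]
The method of \citet{kelner2021} needs no bound on the condition number or the
signal strength, and it is faster when $t$ is large. It must be given structural
information about the design, and its error bound carries a factor of $t$ and
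further logarithms. Corollary~\ref{cor:gauss} removes the need for that
information and removes those factors.
\end{remark}

ReLU features with nearby knots are almost collinear, but they are also Markov.

\begin{corollary}[Output layer of a univariate ReLU network]\label{cor:relu}
Let $y_i=f^*(i/n)+\varepsilon_i$ with $\|f^*\|_\infty\le n$. Run
\eqref{eq:sgld} on the weights of
$f_w(x)=\sum_{j=1}^nw_j\{x-(j-1)/n\}_+$, with $\Lambda=16n^3$, $t=2$ and the
tuning of Theorem~\ref{thm:main}. With probability at least $1-C/n^3$,
\[
\|f_{w_K}-f^*\|_n^2\le C\inf_{s\ge1}\ \inf_{f}
\Big\{\|f-f^*\|_n^2+\frac{s\log n}{n}\Big\},
\]
where $f$ ranges over piecewise linear functions with $s$ pieces. The error is
therefore $O\{(\log n/n)^{2\beta/(2\beta+1)}\}$ on $\beta$-H\"older balls for
every $\beta\le2$, with the same tuning. It is $O\{(\log n/n)^{4/5}\}$ when the
derivative of $f^*$ has bounded variation.
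\end{corollary}

\subsection{The Roles of Noise and Time}

Theorem~\ref{thm:main} permits arbitrarily small steps. Its noise-free
counterpart is thus gradient flow, which we allow to use a much larger family of
penalties. Let $\varphi$ be concave and nondecreasing on $[0,\infty)$, with
$\varphi(0)=0$ and finite slope $\lambda$ at zero, and let $\omega'\ge0$. This
includes the Lasso, the elastic net, and SCAD and MCP with any tuning. A
\emph{noise-free path} is an absolutely continuous solution of
\begin{equation}\label{eq:flow}
\dot w=-\nabla R_n(w)-\omega'w-\psi,\qquad w(0)=0 .
\end{equation}
Here $\psi_i\in[-\lambda,\lambda]$ if $w_i=0$, and otherwise $\psi_i$ is
$\sign(w_i)$ times a supergradient of $\varphi$ at $|w_i|$.

\begin{theorem}[The noise is needed]\label{thm:flow}
For even $n=p$, let $X$ be block diagonal with all blocks equal to
$\sqrt n\left(\begin{smallmatrix}1&1\\1/n&-1/n\end{smallmatrix}\right)$. Let
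$w^*=(n/2)(1,-1,0,\dots,0)^\top$ and $f^*=Xw^*$, so that $\|f^*\|_n=1$, and let
the errors be standard Gaussian.
\begin{enumerate}
\item[(i)] With $\Lambda=n^2$, $t=1$ and the tuning of Theorem~\ref{thm:main},
SGLD satisfies $\|Xw_K-f^*\|_n^2\le C\log n/n$ with probability at least
$1-C/n^2$.
\item[(ii)] For each $\delta>0$ there is $c>0$ such that, for all large $n$,
with probability at least $1-\delta$,
\[
\|Xw(\tau)-f^*\|_n^2\ge c
\]
simultaneously for all $\varphi$, all $\omega'\ge0$, all noise-free paths and all
$\tau\ge0$.
\end{enumerate}
\end{theorem}

The design and the argument for (ii) are adapted from
\citet{zhang2017separable}. The new point is the contrast with (i): their
obstruction to separable penalties disappears at positive temperature.

\begin{theorem}[The exponent must be linear in $t$]\label{thm:time}
Let $p=t+1\le n$ and $\Lambda=n^2$. There are a design and a mean $f^*=Xw^*$,
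with $\|f^*\|_n=1$, that satisfy Assumptions~\ref{ass:design}
and~\ref{ass:scale} with $\kappa=1$ and $m_0=\infty$ and have the following
property. Use the tuning \eqref{eq:pen} with $a\ge a_0$. If
$\Lambda\le T_K\le\Lambda^{c(t+1)}$ and $\max_k\eta_k\le T_K^{-A_0}$, then
$\|Xw_K-f^*\|_n^2\ge1/2$ with probability at least $1-C/\Lambda$. Here $c>0$ is
absolute and $C$ depends only on $(\rho,a)$.
\end{theorem}

\section{Conclusion}\label{sec:con}

For sparse least squares on polynomially conditioned designs of bounded
treewidth, SGLD reaches the fast rate in polynomial time, with no assumption on
its optimization error. Gradient flow on the same type of objective can be
inconsistent. The benefit of the noise is therefore a change of rate, and it
comes from crossing barriers of logarithmic height.

The results have limits. The exponents in \eqref{eq:steps} are large, and the
penalty is steeper than those used in practice. The lower bound in
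Theorem~\ref{thm:flow} concerns gradient flow and does not cover mini-batch
descent with large steps, which carries noise of its own. The run is too long
for composition bounds to give useful privacy. Finally, the hidden layer in
Corollary~\ref{cor:relu} is fixed. Lemma~\ref{lem:moves} does not need a linear
model, so the main missing step for trained hidden layers is an analogue of
Lemma~\ref{lem:split}.

\appendix
\section{Proofs}

Constants $C,c$ may depend on $(\kappa,\rho,a)$ and may change from line to
line. In proving bounds that hold with probability $1-C/\Lambda$, we may assume
that $\Lambda$ exceeds any such constant.

\subsection{Proof of Lemma~\ref{lem:moves}}

The diffusion \eqref{eq:sde} is reversible with respect to $\pi$, with Dirichlet
form $\int|\nabla f|^2d\pi$ \citep{fukushima2011}. Let $\nu_\tau$ be the law of
$W_\tau$, and put
\[
h_\tau=\frac{d\nu_\tau}{d\pi},\qquad
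\mathcal K_\tau=\KL(\nu_\tau\|\pi),\qquad
I_\tau=4\int|\nabla\sqrt{h_\tau}|^2d\pi .
\]
The derivative of $\int(h_\tau+\epsilon)\log(h_\tau+\epsilon)\,d\pi$ is
$-\int|\nabla h_\tau|^2/(h_\tau+\epsilon)\,d\pi$. Letting $\epsilon\downarrow0$
gives $\int_0^TI_\tau\,d\tau\le\mathcal K$.

Fix $v\in\mathcal V$, and let $E_v$ be the set of points that $v$
$(G,B)$-improves. We also write $\pi$ for the Gibbs density. For $w\in E_v$ we
have $\pi(w)\le e^{-G}\pi(w+v)$, and $\pi(w)\le e^B\pi(w+\theta v)$ for
$0\le\theta\le1$. Hence, for almost every $\tau$,
\begin{align*}
\nu_\tau(E_v)
&\le2\int_{E_v}h_\tau(w+v)\pi(w)\,dw
+2\int_{E_v}\Big\{\sqrt{h_\tau(w+v)}-\sqrt{h_\tau(w)}\Big\}^2\pi(w)\,dw\\
&\le2e^{-G}+2|v|^2\int_0^1\!\!\int_{E_v}
|\nabla\sqrt{h_\tau}|^2(w+\theta v)\,\pi(w)\,dw\,d\theta\\
&\le2e^{-G}+\tfrac12\Delta^2e^BI_\tau .
\end{align*}
Let $E=\bigcup_vE_v$ and $T_0=N\Delta^2e^B\mathcal K/\delta$. Then
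$T_0\le\delta^2T/\mathcal K\le T/4$, and
\begin{equation}\label{eq:avg}
\frac1{T_0}\int_{T-T_0}^T\nu_\tau(E)\,d\tau\le2Ne^{-G}+\delta/2 .
\end{equation}

It remains to pass to the terminal time. Fix $0<\sigma\le T_0$, and let
$\mathsf m$ be the stationary joint law of $(W_0,W_{\sigma/2})$, which is
symmetric. Consider the two probability measures
$h_\tau(w)\,\mathsf m(dw,dw')$ and $h_{\tau+\sigma/2}(w')\,\mathsf m(dw,dw')$.
Their KL divergence is $\mathcal K_\tau-\mathcal K_{\tau+\sigma/2}$, and their
$w$-marginals are $\nu_\tau$ and $\nu_{\tau+\sigma}$. By Pinsker's inequality,
\[
2\,\TV(\nu_\tau,\nu_{\tau+\sigma})^2\le\mathcal K_\tau-\mathcal K_{\tau+\sigma/2}.
\]
The left side is nonincreasing in $\tau$, because Markov kernels contract total
variation. Sum over the multiples $\tau$ of $\sigma/2$ in $[0,T-\sigma]$. There
are at least $T/\sigma$ of them, so
$2\,\TV(\nu_{T-\sigma},\nu_T)^2\le\mathcal K\sigma/T\le\delta^2$. Together with
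\eqref{eq:avg}, this proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:split}}

Root a tree decomposition of width at most $t$. The \emph{top} of a vertex is the
highest node whose bag contains it. By inserting copies and subsets of bags, we
may assume that each node has at most two children and is the top of at most one
vertex. For a node $z$, let $D_z$ be the set of vertices whose top lies in the
subtree of $z$. Let $\partial D_z$ be the set of their neighbors outside $D_z$.

Vertices of $D_z$ occur only in bags of that subtree. This has two consequences.
First, $\partial D_z$ is contained in the bag of $z$, so
$|\partial D_z|\le t+1$. Second, if neither of $z,z'$ is an ancestor of the
other, no edge joins $D_z$ to $D_{z'}$.

\emph{The pieces.} Proceed from the leaves to the root. The load of $z$ is the
sum of the following: one, if $z$ is the top of a vertex of $S$; the load of each
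unmarked child; and $t+1$ for each marked child. Mark $z$ if it is the root or if
its load is at least $(g+1)(t+1)$. All loads are then less than $2(g+1)(t+1)$.

For marked nodes, write $z'\to z$ if $z$ is the nearest marked proper ancestor of
$z'$. Put
\[
S_z=(S\cap D_z)\setminus\bigcup_{z'\to z}D_{z'},\qquad
\partial_z=\partial D_z\cup\bigcup_{z'\to z}\partial D_{z'} .
\]
The sets $S_z$ partition $S$. The load of a marked node $z$ equals
$|S_z|+(t+1)\,\#\{z':z'\to z\}$, so $|S_z|+|\partial_z|\le(2g+3)(t+1)$. If $J$
nodes are marked, summing their loads gives
\[
(g+1)(t+1)(J-1)\le m+(t+1)(J-1).
\]
This is the bound on $J$. Since $\partial D_z$ is empty at the root,
$\sum_z|\partial_z|\le2(t+1)(J-1)\le2m/g$. This proves (iii).

\emph{The vectors.} Let $u^z$ be the restriction of $u$ to $D_z$. Let $M_z$ be
its $\Sigma$-orthogonal projection onto the vectors supported outside $D_z$. The
orthogonal complement of that space is
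\[
\mathcal N_z=\{\Sigma^{-1}b:\ b\text{ is supported in }D_z\},
\]
and its elements are supported in $D_z\cup\partial D_z$. Since
$u^z-M_z\in\mathcal N_z$, the vector $M_z$ is supported in $\partial D_z$. For
marked $z$, define
\[
v_z=(u^z-M_z)-\sum_{z'\to z}(u^{z'}-M_{z'})
=u|_{S_z}-M_z+\sum_{z'\to z}M_{z'} .
\]
The second expression gives (ii). The first shows that $v_z\in\mathcal N_z$ and
that the $v_z$ telescope to $u$, because $M_z=0$ at the root.

Finally, take two distinct marked nodes, and name them $z,\bar z$ so that
$\bar z$ is outside the subtree of $z$. The set $S_{\bar z}$ misses $D_z$. Each
node among $\bar z$ and the $z'\to\bar z$ is either equal to $z$, an ancestor of
$z$, or incomparable with $z$. In every case its boundary misses $D_z$. So
$v_{\bar z}$ is supported outside $D_z$ and is orthogonal to
$v_z\in\mathcal N_z$. This proves (i).\qed

\subsection{From SGLD to the Diffusion}

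From now on,
\[
U(w)=nR_n(w)+\sum_jV(w_j).
\]
Let $\Pi$ be the product probability with density proportional to
$\exp\{-\sum_jV(w_j)\}$. Let $\nu_0$ be $\Pi$ conditioned on the box
$\{|w|_\infty\le r\}$. The normalizing constant of one coordinate of $\Pi$ is at
least $cr/H$, and $\rho(x)\ge x$ on $[0,1]$ by concavity. Therefore
\begin{equation}\label{eq:tail}
\Pi(|w_1|>xr)\le C(H/r)\,\omega^{-1/2}e^{-xH}\le\Lambda^{11}e^{-xH},
\qquad0<x\le1 .
\end{equation}

\begin{lemma}\label{lem:disc}
Fix data with $|X_{ij}|\le\Lambda$ and $|y_i|\le2\Lambda$. Suppose that
$a\ge a_0$, $T_K\ge\Lambda$ and $\max_k\eta_k\le T_K^{-A_0}$. Let $W$ solve
\eqref{eq:sde} with $W_0\sim\nu_0$, and put $T=T_K/n-r^2$. Then the laws of $w_K$
and $W_T$ are within $C/\Lambda$ in total variation.
\end{lemma}

The proof uses the Girsanov comparison of \citet{dalalyan2017}. The cancellation
for mini-batches in Step 1 is as in \citet{das2023}.

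\begin{proof}
\emph{Step 1: discretization.} Put $h_k=\eta_k/n$, $h=\max_kh_k$ and
$T'=T_K/n$. Then \eqref{eq:sgld} is the Euler scheme for \eqref{eq:sde} with
steps $h_k$ and mini-batch gradients. Let $Z$ solve \eqref{eq:sde} with $Z_0=0$.
We write $\Gamma$ for any quantity bounded by an absolute power of $T_K$.

Since $w^\top\nabla U(w)\ge-|y|^2/4$, the process
$|Z_\tau|^2+(T'-\tau)(2p+|y|^2/2)$ is a nonnegative supermartingale on $[0,T']$.
So with probability at least $1-1/\Lambda$, $Z$ stays in a ball of radius
$\Gamma$. In the gradients of the loss and of the weight decay, replace $w$ by
its projection onto this ball. This changes neither process before it leaves the
ball. It therefore suffices to compare the modified processes jointly at all grid
times. The modified gradient $\mathsf b$ is bounded by $\Gamma$. It is the sum of
a $\Gamma$-Lipschitz map and $\{H\rho'(0)/r\}\sign(w)$.

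By Girsanov's theorem, the KL divergence of the diffusion from the interpolated
full-batch scheme is
\[
\frac14\int_0^{T'}\bE|\mathsf b(Z_\tau)-\mathsf b(Z_{[\tau]})|^2\,d\tau,
\]
where $[\tau]$ is the last grid time before $\tau$. We have
$\bE|Z_\tau-Z_{[\tau]}|^2\le\Gamma h$. For any $\epsilon>0$, the signs of
$Z_{\tau,j}$ and $Z_{[\tau],j}$ thus differ with probability at most
$\bP(|Z_{\tau,j}|\le\epsilon)+\Gamma h/\epsilon^2$. Apply It\^o's formula to the
even function $\phi$ with $\phi(0)=0$ and $\phi''=1_{[-\epsilon,\epsilon]}$.
Since $|\phi'|\le\epsilon$, it gives
$\int_0^{T'}\bP(|Z_{\tau,j}|\le\epsilon)\,d\tau\le\Gamma\epsilon$. With
$\epsilon=h^{1/3}$, the divergence is at most $\Gamma h^{1/3}$.

Next compare mini-batches with the full batch. Given the current iterate, the
gradient error $e=n(\nabla R_{\mB_k}-\nabla R_n)$ has mean zero and
$|e|\le\Gamma$. Let $e'$ be an independent copy. The $\chi^2$-divergence of the
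mini-batch transition from the full-batch transition is
\[
\bE\exp(h_ke^\top e'/2)-1\le\Gamma h_k^2,
\]
because $\bE\,e^\top e'=0$ and $h_k|e^\top e'|\le1$ for large $A_0$. The KL
divergence between the two chains is thus at most $\Gamma h$. For a large
absolute $A_0$, Pinsker's inequality shows that the laws of $w_K$ and $Z_{T'}$
are within $C/\Lambda$.

\emph{Step 2: initialization.} We show that the law of $Z_{r^2}$ is within
$C/\Lambda$ of $\nu_0$. The Markov property then completes the proof.

Let $Y$ be the diffusion with potential $\sum_jV(w_j)$, started at $0$. Its drift
points inward, so $\bE|Y_\tau|^2\le2p\tau$. Also $\|X\|_{\rm op}\le\Lambda^2$ and
$|y|\le2\Lambda^{3/2}$. By Girsanov's theorem, the KL divergence of $Y$ from $Z$
on $[0,r^2]$ is
\[
\frac14\int_0^{r^2}\bE|X^\top(y-XY_\tau)|^2\,d\tau\le Cr^2\Lambda^7
=C\Lambda^{-9}.
\]

The coordinates of $Y$ are independent. Since $\rho'(0)\ge1$, there is
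$c_\rho\in(0,1/2]$ such that $V'\ge\theta:=H/(2r)$ on $(0,2c_\rho r]$. Let
$\bar Y$ be a stationary copy of one coordinate. By \eqref{eq:tail},
$|\bar Y_0|\le c_\rho r$ except with probability $\Lambda^{11}e^{-c_\rho H}$.
Until $|\bar Y|$ leaves $(0,2c_\rho r)$, the process
$\exp(\theta|\bar Y_\tau|/2+\theta^2\tau/4)$ is a supermartingale. Hence, given
$|\bar Y_0|\le c_\rho r$, the process $\bar Y$ hits zero by time $r^2$ except
with probability $e^{-c_\rho H/4}+e^{c_\rho H/4-H^2/16}$.

Run $Y_j$ and $\bar Y$ independently until their absolute values meet, and keep
the absolute values equal afterwards. They meet no later than the first zero of
$\bar Y$. Both laws are symmetric, so for large $a_0$ the law of $Y_{r^2,j}$ is
within $C\Lambda^{-2}$ of the marginal of $\Pi$. Sum over $j$, and use
\eqref{eq:tail} to pass from $\Pi$ to $\nu_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

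Let $\mathsf P_S$ be the projection onto the span of the columns of $X$ indexed
by $S$. By standard sub-Gaussian tail bounds and a union bound, there is an
absolute $C_0$ such that, with probability at least $1-C/\Lambda$,
\begin{equation}\label{eq:noise}
|\varepsilon|_\infty\le\Lambda,\qquad|\varepsilon|^2\le C_0(n+L),\qquad
|\mathsf P_S\varepsilon|^2\le C_0|S|L\quad\text{for all }S .
\end{equation}
Fix such an $\varepsilon$. By Lemma~\ref{lem:disc}, it suffices to prove the
claim for $w=W_T$. Put
\[
g=\lceil32\kappa^2\rceil,\qquad q=(2g+3)(t+1),\qquad
\hat S=\{j:|w_j|>r\},\qquad\hat w=w|_{\hat S}.
\]
We may assume that some $w^\circ$ satisfies \eqref{eq:range}.

\emph{Step 1: crude bounds.} On the box, $nR_n\le|y|^2/2+1$, and the box has
$\Pi$-probability at least $1/2$. So $\nu_0\le Me^{-nR_n}\Pi$ with
$\log M=|y|^2/2+2\le\Lambda^4$. The measure $e^{-nR_n}\Pi$ is invariant and has
mass at most one. It follows that
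\begin{equation}\label{eq:dom}
\nu_T\le Me^{-nR_n}\Pi,\qquad \frac{d\nu_0}{d\pi}\le M,\qquad
\KL(\nu_0\|\pi)\le\Lambda^4 .
\end{equation}
By \eqref{eq:tail}, $\Pi(|\hat S|\ge m)\le(\Lambda^{12}e^{-H})^m\le e^{-mH/2}$.
Hence, with probability at least $1-2/\Lambda$,
\[
nR_n(w)\le\log M+L,\qquad|\hat S|\le|y|^2/H+1 .
\]
By \eqref{eq:noise} and \eqref{eq:range}, with $C_1$ large, both $q$ and
$s+|\hat S|$ are at most $m_0$. Moreover
$\|X(w-\hat w)\|_n\le\Lambda^2r$ and $\|X\hat w\|_n\le6\Lambda$. The two
assumptions then give $|\hat w|\le6\Lambda^{3/2}$ and $|w|\le\Lambda^2$.

\emph{Step 2: no short move helps.} Let $\mathcal V$ consist of the vectors
$v\in\Lambda^{-11}\mathbb Z^p$ with $|v|_0\le q$ and $|v|\le\Lambda^2$. There are
at most $\Lambda^{15q}$ of them. Along such a move, the concave part of the
penalty varies by at most $qH$, and the rest of $U$ is convex. So if
$U(w+v)\le U(w)$, then $U(w+\theta v)\le U(w)+2qH$ for all $\theta\in[0,1]$.

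Apply Lemma~\ref{lem:moves} with $G=16qL$, $B=2qH$ and $\delta=1/\Lambda$. Its
condition reads $T\ge\Lambda^{(15+2a)q+15}$, which follows from
\eqref{eq:steps} for large $A$. With probability at least $1-4/\Lambda$,
\[
U(w+v)>U(w)-16qL\qquad\text{for all }v\in\mathcal V .
\]

On the ball of radius $2\Lambda^2$, the partial derivatives of $nR_n$ are at most
$\Lambda^6$ in size, those of $U$ are at most $CH\Lambda^8$, and the weight decay
term is at most one. Rounding a vector towards zero on the grid therefore changes
$U$ by at most one. Replacing $w$ by $\hat w$ changes $nR_n$ by at most one. We
conclude that every real vector $v$ with $|v|_0\le q$ and $|v|\le\Lambda^2$
satisfies
\begin{equation}\label{eq:local}
n\{R_n(\hat w+v)-R_n(\hat w)\}+H\,\mathsf d(v)\ge-20qL,
\end{equation}
where $\mathsf d(v)=\sum_j\{\rho(|w_j+v_j|/r)-\rho(|w_j|/r)\}$.

\emph{Step 3: the moves given by Lemma~\ref{lem:split}.} The rest of the argument
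is deterministic. Take $w^\circ$ with support $S^\circ$ satisfying
\eqref{eq:range}, and put $E_0=|Xw^\circ-f^*|$. Assume for now that
$E_0\le|f^*|$. Set
\[
u=w^\circ-\hat w,\qquad S=\hat S\cup S^\circ,\qquad m=|S|,\qquad E=|Xu| .
\]
Apply Lemma~\ref{lem:split} to $u$, and put $m_\partial=\sum_j|\partial_j|$. Each
$v_j$ has at most $q$ nonzero entries. Also
$\|v_j\|_\Sigma\le\|u\|_\Sigma\le\|Xu\|_n\le8\Lambda$, so $|v_j|\le\Lambda^2$.
Thus \eqref{eq:local} applies to $\alpha v_j$ for all $\alpha\in[0,1]$.

Orthogonality and Assumption~\ref{ass:design} give
\[
\sum_j|Xv_j|^2\le n\kappa\sum_j\|v_j\|_\Sigma^2=n\kappa\|u\|_\Sigma^2
\le\kappa E^2 .
\]
We have $y-X\hat w=Xu+(f^*-Xw^\circ)+\varepsilon$. With
$\zeta=E_0+\sqrt{C_0mL}$, it follows that
\begin{align}
\sum_jn\{R_n(\hat w+\alpha v_j)-R_n(\hat w)\}
&=-\alpha\langle y-X\hat w,Xu\rangle+\frac{\alpha^2}2\sum_j|Xv_j|^2\notag\\
&\le-\alpha E^2+\alpha\zeta E+\frac{\alpha^2\kappa}2E^2 .\label{eq:loss}
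\end{align}

The concave penalty is already maximal on $\hat S$, so it can increase only
outside $\hat S$. The coordinates of $v_j$ outside $\hat S$ lie in
$(S_j\cap S^\circ)\cup\partial_j$. When $\alpha=1$, the move also sends each
coordinate in $S_j\setminus(S^\circ\cup\partial_j)$ from beyond $r$ to exactly
zero. Therefore
\begin{equation}\label{eq:count}
\sum_j\mathsf d(\alpha v_j)\le s+m_\partial,\qquad
\sum_j\mathsf d(v_j)\le2(s+m_\partial)-m .
\end{equation}

\emph{Step 4: summation.} Put $\Xi=H(s+m_\partial)+20qLJ$. Sum \eqref{eq:local}
over the moves $v_j/\kappa$, using \eqref{eq:loss} and \eqref{eq:count}. This
gives $E^2\le2\zeta E+2\kappa\Xi$, and hence
\begin{equation}\label{eq:fit}
E^2\le4\zeta^2+4\kappa\Xi .
\end{equation}
Summing over the full moves $v_j$ gives
\[
Hm\le2\Xi+(\kappa/2-1)E^2+\zeta E
\le2\Xi+\kappa E^2/2+\zeta^2/4\le4\kappa^2\Xi+3\kappa\zeta^2 .
\]
By Lemma~\ref{lem:split} and $q\le5g(t+1)$,
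\[
\Xi\le Hs+2Hm/g+20qL+100mL,\qquad\zeta^2\le2E_0^2+2C_0mL .
\]
Our choice of $g$ ensures that $8\kappa^2/g\le1/4$. Take
$a_0\ge4(400\kappa^2+6\kappa C_0)$. The terms proportional to $m$ can then be
absorbed on the left, which leaves
\[
Hm/2\le4\kappa^2Hs+80\kappa^2qL+6\kappa E_0^2 .
\]
So $mL\le C\{E_0^2+(s+t+1)L\}$. By \eqref{eq:fit}, $E^2$ obeys the same bound.

This bounds the first and third terms in \eqref{eq:oracle}. If $E_0>|f^*|$, the
bounds for the comparator $0$ imply those for $w^\circ$. In either case,
\[
\|w-w^\circ\|_\Sigma\le\|X(\hat w-w^\circ)\|_n+\Lambda^2r ,
\]
because $\hat w-w^\circ$ is $m_0$-sparse and $\Sigma_{jj}\le\Lambda^2$. The
triangle inequality now bounds the second term.\qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Put $m_0=\lfloor c_0n/L\rfloor$ for a small absolute $c_0$. For each support, the
corresponding columns of $X$ become a standard Gaussian matrix after whitening.
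Concentration of singular values and a union bound over at most $p^{m_0}$
supports show that, with probability at least $1-2e^{-cn}\ge1-2/\Lambda$,
\[
\tfrac12\|u\|_{\Sigma_0}^2\le\|Xu\|_n^2\le\tfrac32\|u\|_{\Sigma_0}^2
\qquad\text{whenever }|u|_0\le m_0 .
\]
So Assumption~\ref{ass:design} holds with $\Sigma=\Sigma_1/2$ and
$\kappa=3\kappa_0$, and $\|f^*\|_n^2\le3Q/2$. Gaussian tail bounds give
Assumption~\ref{ass:scale} with probability at least $1-C/\Lambda$. For $a$ large
in terms of $Q$, and $n\ge C(s+t+1)L$, condition \eqref{eq:range} holds for
$w^\circ=w^*$. Apply Theorem~\ref{thm:main} conditionally on $X$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Here $X_{ij}=(i-j+1)_+/n$, so $X^{-1}=n(I-\mathsf S)^2$, where $\mathsf S$ is the
lower shift matrix. For $\Sigma=X^\top X/n$ we get
$\Sigma^{-1}=n^3(I-\mathsf S)^2(I-\mathsf S^\top)^2$. This matrix has bandwidth
two and norm at most $16n^3$. Both assumptions therefore hold, with $t=2$,
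$\kappa=1$ and $m_0=\infty$. A piecewise linear function with $s$ pieces has at
most $2s$ nonzero second differences on the grid. It thus agrees there with some
$f_{w^\circ}$ with $|w^\circ|_0\le2s$, and Theorem~\ref{thm:main} applies.

A $\beta$-H\"older function with $\beta\le2$ is uniformly within
$O(s^{-\beta})$ of a function with $s$ pieces. If the derivative has bounded
variation, use $O(s)$ intervals on each of which both the length and the
variation are $O(1/s)$. The error is then $O(s^{-2})$. Optimizing over $s$ gives
the two rates.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flow}}

The matrix $\Sigma=X^\top X/n$ has $2\times2$ diagonal blocks with eigenvalues
$2$ and $2/n^2$. Part (i) is Theorem~\ref{thm:main} with $\kappa=1$,
$m_0=\infty$ and $s=2$.

For (ii), put $\sigma_j=w_{2j-1}+w_{2j}$ and $d_j=(w_{2j-1}-w_{2j})/n$. Put also
$z_j=\varepsilon_{2j-1}/\sqrt n$ and $z_j'=1\{j=1\}+\varepsilon_{2j}/\sqrt n$.
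Then
\[
R_n(w)=\frac12\sum_j\{(\sigma_j-z_j)^2+(d_j-z_j')^2\},\qquad
\|Xw-f^*\|_n^2\ge(d_1-1)^2+\sum_j\sigma_j^2 .
\]
There are $c_1,c_2>0$ depending on $\delta$ such that, for large $n$, the
following event has probability at least $1-\delta$: we have
$|z_1|\le c_1/\sqrt n$ and $|z_1'|\le2$, and at least $c_2n$ indices $j$ satisfy
$|z_j|\ge2(c_1+1)/\sqrt n$. This event does not involve the penalty. We work on
it.

Suppose first that $\lambda>(c_1+1)/\sqrt n$. At $w_1=w_2=0$, the two partial
derivatives of $R_n$ in the first block are at most $c_1/\sqrt n+2/n<\lambda$ in
size. In a neighborhood of that point the penalty thus dominates, and
$|w_1|+|w_2|$ is nonincreasing along \eqref{eq:flow}. The first block stays at
zero, and the error is at least one.

Suppose next that $\lambda\le(c_1+1)/\sqrt n$. By concavity, $|\psi_i|\le\lambda$
always. Equation \eqref{eq:flow} then gives, almost everywhere,
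\[
|\dot\sigma_j+(2+\omega')\sigma_j-2z_j|\le2\lambda,\qquad
|\dot d_1+(2n^{-2}+\omega')d_1|\le4n^{-2}+2\lambda/n .
\]
If $\tau\le1$ or $\omega'\ge1$, the second inequality gives
$|d_1(\tau)|\le4n^{-2}+2\lambda/n\le1/2$, so the error is at least $1/4$.
Otherwise, for each $j$ with $|z_j|\ge2\lambda$, the first inequality gives
\[
|\sigma_j(\tau)|\ge\frac{1-e^{-2}}3|z_j|\ge\frac{|z_j|}4 .
\]
The error is then at least $c_2(c_1+1)^2/4$.\qed

\subsection{Proof of Theorem~\ref{thm:time}}

Let $\mathbf 1$ be the vector of ones. Choose $X$ and $w^*$ with
\[
X^\top X/n=\Sigma=I-(1-n^{-2})\mathbf 1\mathbf 1^\top/p,\qquad
w^*=n\mathbf 1/\sqrt p .
\]
Both assumptions hold, and $\|f^*\|_n=1$. Fix $\varepsilon$ satisfying
\eqref{eq:noise}. Let $\mathcal C$ be the closed set of vectors with at most
$p/2$ coordinates larger than $r$ in absolute value.

For $w\in\mathcal C$ we have $|\mathbf 1^\top w|\le\sqrt{p/2}\,|w|+pr$, and so
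$\|Xw\|_n^2\ge|w|^2/4-3pr^2$. Consequently,
\[
|\langle f^*,Xw\rangle|=|\mathbf 1^\top w|/\sqrt p\le|w|\le2|Xw|/\sqrt n+1 .
\]
Expanding the squares and using \eqref{eq:noise}, we find an absolute $C_2$ such
that
\[
\|Xw-f^*\|_n^2\ge1/2,\qquad nR_n(w)>nR_n(0)-C_2pL\qquad(w\in\mathcal C).
\]
By Lemma~\ref{lem:disc}, it suffices to show that $W$ stays in $\mathcal C$ up to
time $T$.

Let $\widetilde W$ be the diffusion started from $\nu_0$ in which $nR_n$ is
replaced by $\max\{nR_n,\ nR_n(0)-C_2pL\}$. The two potentials agree near
$\mathcal C$, so we may take $\widetilde W=W$ until the exit from $\mathcal C$.
The argument for \eqref{eq:dom} shows that the law of $\widetilde W_\tau$ is at
most $6\Lambda^{C_2p}\Pi$ for every $\tau$. By \eqref{eq:tail}, the probability
that more than $p/2$ coordinates of $\widetilde W_\tau$ exceed $r/2$ in size is
at most
\[
6\Lambda^{C_2p}\,2^p\,(\Lambda^{11}e^{-H/2})^{p/2}\le\Lambda^{-2p},
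\]
provided that $a_0$ is large.

As in Step 1 of Lemma~\ref{lem:disc}, with probability at least $1-C/\Lambda$ the
drift of $W$ is bounded on $[0,T]$ by an absolute power of $T_K$. Take a uniform
grid of at most $T_K^{A_1}$ times, with $A_1$ a large absolute constant. By the
reflection principle, with probability at least $1-C/\Lambda$, every coordinate
of $W$ oscillates by less than $r/2$ between consecutive grid times. On this
event, an exit from $\mathcal C$ forces more than $p/2$ coordinates of
$\widetilde W$ to exceed $r/2$ in size at the preceding grid time. That has
probability at most $T_K^{A_1}\Lambda^{-2p}$, which is at most $1/\Lambda$ when
$T_K\le\Lambda^{p/A_1}$. The theorem follows with $c=1/A_1$.\qed

\end{document}
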